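# One Adjusted Distribution for Many Treatment Effects: Minimax Variance Reduction in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning can sharpen estimates of outcome distributions in randomized experiments, but the best learner for one distributional parameter need not be the best for another. We show that the analyst does not have to choose. Consider $n$ i.i.d. units with known assignment probabilities, a scalar outcome, and $J\ge2$ learners of the conditional outcome distribution, each pretrained or refitted on earlier units. We construct one weighted empirical distribution per arm, with nonnegative weights. Take any function of the outcome that is bounded by one and has total variation at most $A\in[1,n/\log^6n]$. Then $n$ times the mean squared error of its plug-in estimate exceeds the variance of the best learner *for that function* by at most
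$$O\big((A/n)^{2/3}+(\log J)/n\big).$$
Nothing is assumed about the population or the accuracy of the learners. For $\log J\le n$, a matching lower bound holds for all estimators of the distributions. The first term is the price of reporting a single distribution: it arises with just one learner besides the unadjusted estimator, and it is absent when one parameter is fixed in advance. For fixed $A$, a polynomial-time version attains the rate up to a factor $\log n$.

## 1. Introduction

An estimate of the outcome distribution in each arm of an experiment answers many questions at once. Distributional, probability, quantile and average treatment effects can all be read from it, and the answers are mutually consistent. Byambadalai, Oka and Yasui (2024) proposed adjusting this estimate with a machine-learned conditional distribution. They proved that the true conditional distribution reduces variance, and that a learner converging to it quickly enough inherits the gain.

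In practice the analyst has several imperfect learners. One may predict the upper tail well and another the center, while for a narrow bin the unadjusted estimator may beat both. In the application of Byambadalai et al. (2025), for example, adjustment lowered standard errors for the distribution function but did not consistently do so for bin probabilities.

Choosing a learner for each parameter gives estimates that need not come from any one distribution. Choosing a learner for each threshold does not solve the problem either. If the choice switches between two nearby thresholds, the disagreement between the two learners enters the estimate of the small probability between them.

We ask whether one distribution can be, for every parameter, as precise as the learner best suited to that parameter. We show that it can, up to a remainder whose exact order we determine. Throughout, units are i.i.d., assignment probabilities are known, the outcome is scalar, and the $J$ learners output probability distributions and are pretrained or fitted on earlier units.

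The contributions are as follows. First, we construct a single set of nonnegative weights whose excess variance over the best learner is $O((A/n)^{2/3}+(\log J)/n)$ for every function bounded by one with variation at most $A\in[1,n/\log^6n]$. The weights do not depend on $A$, and the learners need not converge. Second, we prove that no estimator of the distributions, biased or not, improves this order when $\log J\le n$. Some restriction on variation is necessary: over all bounded functions, the excess stays bounded away from zero even for $J=2$. Third, we give a polynomial-time version that loses a factor $\log n$ for fixed $A$. Finally, for learners that converge to possibly wrong limits, we extend the comparison asymptotically to means with finite variance and to quantiles with positive density.

Section 2 reviews related work and Section 3 states the problem. Section 4 presents the estimator and its guarantee, Section 5 the lower bound, and Section 6 the large-sample consequences. Section 7 concludes. All proofs are in the Appendix.

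## 2. Related Work

**Regression Adjustment.** For the average treatment effect, Lin (2013), Guo et al. (2021) and Cohen and Fogarty (2024) give adjustments that asymptotically do no harm. Rubin and van der Laan (2008) fit the adjustment by minimizing estimated variance. Lee and Ma (2024) bound the error of a sequentially adjusted estimator by an online regret, and we use the same connection. These methods target a parameter fixed in advance.

**Distributional Treatment Effects and Weighting.** Byambadalai et al. (2024, 2025) obtain variance reduction and efficiency from consistent learners. In survey sampling, Chen and Wu (2002) obtain a proper distribution function by tuning the weights to a chosen threshold. Chan and Yam (2014) calibrate one set of weights to several working models. Closest to our goal are Lou et al. (2026) and Irish, Zubizarreta and Luedtke (2026), who weight the experiment once and derive many estimands from those weights. Their guarantees are asymptotic, and the gain is that of linear adjustment for a fixed vector of features. Our benchmark involves a continuum of features for each of possibly exponentially many learners, and our bound holds in finite samples.

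**Online Forecasting.** Our construction uses defensive forecasting (Vovk, Takemura and Shafer, 2005). The key idea is due to Chernov and Vovk (2009), who showed that one forecast can compete with many experts under finitely many mixable proper losses. Applying that idea to an $\epsilon$-net of functions of bounded variation balances $1/\epsilon$ against $n\epsilon$, which gives only the rate $n^{-1/2}$. We reach $n^{-2/3}$ through unbiased random rounding at all scales, in the spirit of Maurey's empirical method.

Replacing a fixed point by no-regret iterations goes back to Hazan and Kale (2007). Serving many losses with one predictor is the subject of omniprediction (Gopalan et al., 2022, 2024), where Liu, Luo and Ratliff (2026) obtain fast rates by exponential weighting of tests. The exponent $2/3$ is familiar from total-variation and isotonic regression (Mammen and van de Geer, 1997; Kotłowski, Koolen and Malek, 2016). Here it arises without any restriction on the regression function.

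**Semiparametric Estimation.** We use the augmented score of Robins, Rotnitzky and Zhao (1994), whose smallest variance is the efficiency bound (Hahn, 1998). Mou, Wainwright and Bartlett (2022) give finite-sample bounds for a single linear functional. Our requirement is a relative of the plug-in property of Bickel and Ritov (2003). The lower bound builds on the weighted van Trees argument of Gill and Levit (1995).

## 3. Setup and Parameters

### 3.1 Setup and Notation

There are $K\ge2$ arms. A unit has covariates $X$ in an arbitrary measurable space, real potential outcomes $Y(1),\dots,Y(K)$, and an arm $W\in[K]=\{1,\dots,K\}$. We observe $Z=(X,W,Y)$ with $Y=Y(W)$. The following assumptions hold throughout.

**Assumption 3.1.** The units $Z_1,\dots,Z_n$ are i.i.d., and $W$ is independent of $(X,Y(1),\dots,Y(K))$.

**Assumption 3.2.** The probabilities $\pi_w=\Pr(W=w)$ are known and positive.

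The law $P$ of $(X,Y(1),\dots,Y(K))$ is unrestricted, so outcomes may be discrete, continuous or mixed. Let $F_w$ be the law of $Y(w)$. We identify a law with its distribution function and write $\delta_y$ for a point mass. The positive constants $C,c,b_0,n_*$ depend only on $(\pi_w)$, and $C,c$ may change from line to line. We always take $n\ge n_*$.

### 3.2 Parameters of Interest

For $f=(f_1,\dots,f_K)$, let
$$\theta(f)=\sum_w\int f_w\,dF_w .$$
For $A\ge1$, let $\mathcal F_A$ contain all $f$ such that each $f_w:\mathbb R\to[-1,1]$ has total variation at most $A$.

**Example 1: Distributional Treatment Effect (DTE).** The difference $F_w(y)-F_{w'}(y)$ is $\theta(f)$ for an $f\in\mathcal F_1$.

**Example 2: Probability Treatment Effect (PTE).** The effect on the probability of an interval corresponds to $f\in\mathcal F_2$. A union of $d$ intervals corresponds to $f\in\mathcal F_{2d}$.

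**Example 3: Welfare, Average and Quantile Effects.** Effects on capped means and on bounded monotone utilities lie in $\mathcal F_1$ after rescaling. The average treatment effect and the quantile treatment effect (QTE) $F_w^{-1}(\tau)-F_{w'}^{-1}(\tau)$ are treated in Section 6.

### 3.3 Learners and Benchmark

A *kernel* $\gamma$ gives a probability distribution $\gamma_w(\cdot|x)$ for each arm $w$ and covariate value $x$. Fits made threshold by threshold should first be made monotone, for example by rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010). With $\gamma$ held fixed, the estimator of Byambadalai et al. (2024) is
$$\frac{1}{\#\{t:W_t=w\}}\sum_{t:W_t=w}\big(\delta_{Y_t}-\gamma_w(\cdot|X_t)\big)+\frac1n\sum_{t=1}^n\gamma_w(\cdot|X_t).\tag{1}$$
For $h\in\mathbb R^K$, define the score
$$\varphi(Z;h)=\frac{f_W(Y)-h_W}{\pi_W}+\sum_wh_w .$$
Put $h^\gamma_w(x)=\int f_w\,d\gamma_w(\cdot|x)+c_w$, where $c_w$ is chosen so that $Eh_w^\gamma(X)=\int f_w\,dF_w$. The plug-in estimate of $\theta(f)$ from (1) has asymptotic variance
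$$V(f,\gamma)=\operatorname{Var}\varphi\big(Z;h^\gamma(X)\big).$$

To allow training on the experiment itself, we divide the units into stages of doubling size. Let $S=\lfloor\frac23\log_2n\rfloor$, $n_{-1}=0$, and $n_s=\lfloor n2^{s-S}\rfloor$ for $0\le s\le S$. Stage $s$ is $\mathcal T_s=\{n_{s-1}+1,\dots,n_s\}$ and has $N_s$ units. Note that $n_0\asymp n^{1/3}$ and $N_{s-1}\le N_s\le3N_{s-1}$.

A *library* consists of $J\ge2$ learners. For each stage $s\ge1$, learner $j$ supplies a kernel $\gamma_{j,s}$, which may be any measurable function of the earlier stages. Its variance is
$$V_j(f)=\frac1{n-n_0}\sum_{s=1}^SN_s\,EV(f,\gamma_{j,s}).$$
For a pretrained kernel $\gamma_j$ this is simply $V(f,\gamma_j)$. Learner 1 ignores the covariates, so $V_1(f)=\sum_w\operatorname{Var}f_w(Y(w))/\pi_w$ is the unadjusted variance. Our benchmark is $\min_jV_j(f)$, where the minimizer may change with $f$.

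## 4. Regression-Adjusted Estimator

We process the units in order and issue one forecast distribution per unit and arm. The forecasts are supported on outcomes from the previous stage, so the estimator is a reweighting of the data. The procedure is run after the experiment and does not affect assignment.

**Bins.** Let $b=b_0\log n$. For $s\ge1$, let $k=k_s$ be the power of two with $b\le N_s/k<2b$. Attach an independent uniform variable $U_t$ to each unit, and order the pairs $(Y_t,U_t)$ lexicographically.

For each arm $w$, sort its units in stage $s-1$ and split them into $k$ consecutive groups whose sizes differ by at most one. The maxima of the first $k-1$ groups cut $\mathbb R\times[0,1]$ into $k$ ordered bins, with bin $i$ containing group $i$. Let $Q_{s,w,i}$ be the empirical distribution of the outcomes in group $i$. For $t\in\mathcal T_s$, let $I_t$ be the bin of $(Y_t,U_t)$ in arm $W_t$.

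A *forecast* $p=(p_1,\dots,p_K)$ consists of one probability vector on $[k]$ per arm. Given the forecasts $p_t$ defined below, put $\Gamma_{t,w}=\sum_ip_{t,w}(i)Q_{s,w,i}$ and
$$\widehat F_w=\frac{n_0}n\widehat F^0_w+\frac1n\sum_{t>n_0}\Big[\Gamma_{t,w}+\frac{1\{W_t=w\}}{\pi_w}\big(\delta_{Y_t}-\Gamma_{t,w}\big)\Big].\tag{2}$$
Here $\widehat F_w^0$ is the empirical distribution of arm $w$ in stage 0. The measure (2) has total mass one and is supported on the observed outcomes of arm $w$.

**Discretizing the learners.** Fix $s,j,w$, and let $\bar\gamma=N_s^{-1}\sum_{t\in\mathcal T_s}\gamma_{j,s,w}(\cdot|X_t)$. Draw $\tilde Y\sim\gamma_{j,s,w}(\cdot|X_t)$ and then $\tilde U$ uniformly on $[\bar\gamma(\tilde Y-),\bar\gamma(\tilde Y)]$. Define
$$q_{t,j,w}(i)=\Pr\big((i-1)/k<\tilde U\le i/k\big),\qquad i\in[k],$$
where the probability is over these draws only.

**Bets.** The forecasts are chosen so that no bet in a large family can win much. For a unit $t\in\mathcal T_s$, a bet $\beta$ pays $\ell_t(\beta;p,w,i)$ if the forecast is $p$ and the unit falls in arm $w$ and bin $i$. There are two kinds.

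A *variance bet* consists of a learner $j$ and, for every stage and arm, a set $E_{s,w}\subseteq[k_s]$ and vectors $u_{s,w},v_{s,w}\in\mathbb R^{k_s}$. With $\eta=\min_w\pi_w^2/2$, it pays $\ell_t=\eta(2RD-D^2)$, where
$$R=\frac2{\pi_w}\big(1\{i\in E_{s,w}\}-p_w(E_{s,w})\big),\qquad D=\frac{d_w}{\pi_w}-\sum_{w'}d_{w'},$$
$$d_{w'}=\langle q_{t,j,w'},v_{s,w'}\rangle-\langle p_{w'},u_{s,w'}\rangle .$$
These bets detect a learner that gives a smaller variance for some parameter.

A *mass bet* is a triple $(s',w',i')$ and pays
$$\ell_t=1\{s=s',w=w'\}\big(p_w(i')/2-1\{i=i'\}\big).$$
These bets detect forecasts that put too much mass on one bin.

The prior $\Pi$ gives mass $1/2$ to each kind of bet and is uniform over mass bets. For variance bets, all components are independent:

- The learner $j$ is uniform.
- A set $E$ whose indicator changes value $r$ times has probability $\big(2k\binom{k-1}{r}\big)^{-1}$.
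- The vectors $u_{s,w}$ and $v_{s,w}$ follow the explicit law $\Pi_{k_s,N_s}$ of Lemma B.1.

**Estimation procedure.** Let $\Lambda_t(\beta)$ be the accumulated payoff, starting from $\Lambda_{n_0}=0$, and put
$$G_t(p,w,i)=\frac{\int\exp\{\Lambda_{t-1}(\beta)+\ell_t(\beta;p,w,i)\}\,d\Pi(\beta)}{\int\exp\{\Lambda_{t-1}(\beta)\}\,d\Pi(\beta)} .$$

> **Algorithm 1. Simultaneous regression adjustment**
>
> **Input:** the data and the library. Set $T=n^3$.
>
> For $s=1,\dots,S$:
>
> 1. If some arm $w$ has fewer than $\pi_wN_{s-1}/2$ units in stage $s-1$, abort. Otherwise form the bins and the vectors $q_{t,j,w}$.
> 2. For each $t\in\mathcal T_s$ in order, start from the uniform forecast $p_t^1$ and iterate $p^{r+1}_{t,w}(i)\propto p^r_{t,w}(i)\exp\{T^{-1/2}G_t(p_t^r,w,i)\}$. Then set $p_t=T^{-1}\sum_{r=1}^Tp_t^r$ and $\Lambda_t=\Lambda_{t-1}+T^{-1}\sum_{r=1}^T\ell_t(\cdot\,;p_t^r,W_t,I_t)$.
>
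> **Result:** the measures (2). If the run aborted or some weight is negative, return the empirical distribution of each arm instead ($\delta_0$ for an empty arm).

The output is always a tuple of probability distributions. We write $\widehat\theta(f)=\sum_w\int f_w\,d\widehat F_w$ for its plug-in estimate.

**Lemma 4.1 (Bounded capital).** *For every data sequence and every unit $t$ processed, $\int e^{\Lambda_t}d\Pi\le e$.*

**Efficiency gain.** Define
$$r_n(A,J)=\Big(\frac An\Big)^{2/3}+\frac{\log J}n+\frac{A\log^2n}n .$$
The last term is at most the first when $A\le n/\log^6n$.

**Theorem 4.2 (Simultaneous variance reduction).** *Under Assumptions 3.1 and 3.2, there are $b_0,C,n_*$ such that the following holds for all $n\ge n_*$. For every $P$, every library, every $A\ge1$ and every $f\in\mathcal F_A$, we have $|E\widehat\theta(f)-\theta(f)|\le Cn^{-3}$ and*
$$nE\big(\widehat\theta(f)-\theta(f)\big)^2\le\min_{j\le J}V_j(f)+C\,r_n(A,J).$$

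For a library of polynomial size, every DTE and every PTE is therefore within $O(n^{-2/3})$ of its own best adjustment.

The theorem also compares covariance matrices. Take any $d$ values $\widehat F_w(y)$. Let $\widehat\Sigma$ be $n$ times their covariance matrix, and let $\Sigma_j$ be the matrix of the quadratic form $V_j$ on the same coordinates. A contrast with unit $\ell_1$ norm lies in $\mathcal F_1$, so
$$\widehat\Sigma\preceq\Sigma_j+Cd\,r_n(1,J)\,I\qquad\text{for all }j.$$
Byambadalai et al. (2024) prove an ordering of this type between the oracle and unadjusted estimators at one threshold. Here it holds for a feasible estimator, across thresholds, and against every learner.

**Computation.** We do not know how to evaluate $G_t$ in polynomial time under the prior above. A log-concave prior makes this possible.

**Proposition 4.3.** *For fixed $K$, a randomized version of Algorithm 1 runs in time polynomial in $n$ and $J$, given the vectors $q_{t,j,w}$. It satisfies Theorem 4.2 with $r_n(A,J)$ replaced by $A^2\big(n^{-2/3}\log n+(\log J)/n\big)$.*

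The forecasts can also be combined into a single learner.

**Corollary 4.4.** *From the sample one can construct a kernel $\widehat\gamma$ such that $EV(f,\widehat\gamma)\le\min_jV_j(f)+Cr_n(A,J)$ for every $P$, every $A\ge1$ and every $f\in\mathcal F_A$.*

On an independent sample, $\widehat\gamma$ can be used as the fixed kernel in (1), with the usual standard errors.

## 5. Minimax Optimality

Call an estimator *coherent* if it reports finite signed measures $\widehat F_1,\dots,\widehat F_K$ and estimates every $\theta(f)$ by plug-in. It may be biased or randomized, and it may depend on the library and on $A$. Define
$$\mathcal E_n(A,J)=\sup_{\text{libraries}}\ \inf_{\text{coherent}}\ \sup_{P}\ \sup_{f\in\mathcal F_A}\Big\{nE\big(\widehat\theta(f)-\theta(f)\big)^2-\min_{j\le J}V_j(f)\Big\}.$$
The outer supremum also ranges over covariate spaces.

**Theorem 5.1 (Price of coherence).** *For $n\ge n_*$, $1\le A\le n$ and $2\le J\le e^n$,*
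$$\mathcal E_n(A,J)\ge c\Big\{\Big(\frac An\Big)^{2/3}+\frac{\log J}n\Big\}.$$
*The bound holds already for pretrained libraries on finite covariate spaces. Consequently, if also $A\le n/\log^6n$,*
$$\mathcal E_n(A,J)\asymp\Big(\frac An\Big)^{2/3}+\frac{\log J}n,$$
*and Algorithm 1 attains this order for all such $A$ at once.*

The excess thus vanishes when $A=o(n/\log^2n)$ and $\log J=o(n)$. It does not vanish when $A$ or $\log J$ is of order $n$. The next result shows that the term $(A/n)^{2/3}$ is caused by coherence alone.

**Proposition 5.2.** *For a pretrained library and one prespecified measurable $f$ with $|f_w|\le1$, there is an unbiased estimator of $\theta(f)$ whose variance, multiplied by $n$, is at most $\min_jV_j(f)+C\log(nJ)/n$ under every $P$.*

The idea of the lower bound is to write an indicator as $f^0=(f^0-f^u)+f^u$, where $u$ describes weak covariate effects that cannot be learned. No adjustment is optimal for the first summand, and the given learner is optimal for the second. A coherent estimator matching both benchmarks would, by linearity, estimate $\theta(f^0)$ as if it knew $u$.

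## 6. Asymptotic Distribution

Now fix $P$ and let $n\to\infty$ with $\log J=o(n)$. Say that learner $j$ *converges* to a kernel $\gamma$ if
$$\max_{s\ge1}E\big|\gamma_{j,s,w}(y|X)-\gamma_w(y|X)\big|^2\to0\quad\text{for all }y,w,$$
where $X$ is a fresh draw. No rate is required, and $\gamma$ need not be correct.

**Theorem 6.1.** *Suppose some learner converges to $\gamma$. Let $\Delta$ be either of the following parameters, and let $\widehat\Delta$ be its plug-in estimate from Algorithm 1.*

*(a) $\Delta=\theta(f)$, where each $f_w$ is square integrable under $F_w$ and under $E\gamma_w(\cdot|X)$.*

*(b) $\Delta=y_w-y_{w'}$, where $y_a=F_a^{-1}(\tau)$ and $F_a$ has a positive derivative at $y_a$ for $a=w,w'$. In this case put $f_w=-1\{\cdot\le y_w\}/F_w'(y_w)$ and $f_{w'}=1\{\cdot\le y_{w'}\}/F_{w'}'(y_{w'})$, with the other components zero.*

*Then $\sqrt n(\widehat\Delta-\Delta)=\xi_n+o_p(1)$, where $E\xi_n=0$ and $\limsup E\xi_n^2\le V(f,\gamma)$. If $\gamma$ is the true conditional distribution, then $\sqrt n(\widehat\Delta-\Delta)\rightsquigarrow N(0,V(f,\gamma))$, which is the efficient limit.*

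## 7. Conclusion

One set of weights can deliver, for every parameter of bounded variation, the variance reduction of the learner best suited to it. For parameters such as the DTE and PTE, the excess variance is $O(n^{-2/3}+(\log J)/n)$. This order is optimal over the class of functions of bounded variation.

The results have several limitations. First, they require independent assignment with known probabilities and a scalar outcome. Second, refitted learners are compared as trained on earlier stages, so they see less data than under ordinary cross-fitting. The difference vanishes asymptotically for learners that converge. Third, the bounds concern the mean squared error of each parameter, and we prove asymptotic normality of Algorithm 1 only when some learner is consistent. Finally, neither the constants nor the running time has been optimized, and we report no experiments.

# Appendix

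Appendix A collects notation. Appendices B, C and D prove the results of Sections 4, 5 and 6.

## A. Summary of Notation

| Symbol | Meaning |
|---|---|
| $\mathrm{TV}(g)$ | $\sum_{i<k}\lvert g(i+1)-g(i)\rvert$ for $g\in\mathbb R^k$ |
| $\mathcal A_s$ | $\sigma$-field of all units before stage $s$, including their $U_t$ |
| $\mathcal H_t$ | $\sigma$-field of all units before $t$ and all covariates in the stage of $t$ |
| $\mathcal G_s$ | event that, for each stage $1\le s'\le s$, the run does not abort and every bin has probability at most $4/k_{s'}$ under its arm's law |
| $\varphi_t$ | $\varphi(Z_t;h)$ with $h_w=\int f_w\,d\Gamma_{t,w}$ |

The events $\mathcal G_s$ decrease in $s$, and $\mathcal G_s\in\mathcal A_s$. The vectors $p_t^r$ and $q_{t,j,w}$ are $\mathcal H_t$-measurable, and $\Pr(W_t=w\mid\mathcal H_t)=\pi_w$.

## B. Key Tools and Proofs for Section 4

### B.1 Key Tools

We use three standard facts.

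**(F1)** Exponential weights on $k$ actions, with rate $\kappa$ and arbitrary gains in $[0,B]$, has regret at most $(\log k)/\kappa+\kappa TB^2/8$ after $T$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

**(F2)** For probability measures $\rho$ and $\Pi$, we have $\int\Lambda\,d\rho\le\mathrm{KL}(\rho\|\Pi)+\log\int e^\Lambda d\Pi$. The divergence does not increase under measurable maps. For discrete $\Pi$, it is at most $\int-\log\Pi(\{\beta\})\,d\rho(\beta)$.

**(F3)** If $Y\sim F$ and, given $Y$, the variable $U$ is uniform on $[F(Y-),F(Y)]$, then $U$ is uniform on $(0,1)$ and $Y=F^{-1}(U)$ almost surely (Rüschendorf, 2009).

The next lemma approximates a vector of bounded variation by a random vector with exactly the right mean. Unbiasedness is what makes the approximation error enter the main proof squared.

**Lemma B.1 (Unbiased coding).** *Let $k$ be a power of two and $N\ge1$. There is a law $\Pi_{k,N}$ on $\mathbb R^k$ with the following property. For every $A\ge1$ and every $g\in[-3,3]^k$ with $\mathrm{TV}(g)\le A$, there are a finitely supported law $\rho$ with mean $g$ and a vector $\omega\in[0,\infty)^k$ such that*
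$$\mathrm{KL}(\rho\|\Pi_{k,N})\le C\big(A+(A^2N)^{1/3}\big),\qquad\frac Nk\sum_i\omega(i)\le C(A^2N)^{1/3},$$
*and $\operatorname{Var}_{u\sim\rho}\langle p,u\rangle\le\langle p,\omega\rangle$ for every probability vector $p$.*

*Proof.* We may assume that $A$ is an integer. For $0\le l\le\log_2k$, divide $[k]$ into $d_l=2^l$ equal consecutive blocks, called the blocks of level $l$. Put
$$m=(A^2N)^{1/3},\qquad a_l=\frac{m^2}{d_l}\max\Big(\frac m{d_l},\frac{d_l}m\Big)^{1/2},\qquad\lambda_l=\frac{4A}{a_l}.$$
Let $\Pi^A$ be the law of $\sum_l\sum_{B\text{ of level }l}\lambda_lz_B1_B$, where the integers $z_B$ are independent with
$$\Pr(z_B=z)=\frac{d_l}{2a_l+d_l}\Big(\frac{a_l}{a_l+d_l}\Big)^{|z|}.$$
Define $\Pi_{k,N}=\sum_{A\ge1}\Pi^A/(A(A+1))$.

Write $g=\sum_i\nu_i1_{[i]}$, where $\sum_i|\nu_i|\le A+3\le4A$. Each prefix $[i]$ is a disjoint union of blocks, with at most one from each level. Hence $g=\sum_B\vartheta_B1_B$, with $\sum_B|\vartheta_B|\le4A$ within each level.

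Round each $\vartheta_B/\lambda_l$ independently to one of its two neighboring integers $z_B$, preserving the mean. Let $\rho$ be the law of $\sum_B\lambda_lz_B1_B$. It has mean $g$. Also $E|z_B|=|\vartheta_B|/\lambda_l$ and $\operatorname{Var}z_B\le|\vartheta_B|/\lambda_l$.

Within level $l$ we have $\sum_BE|z_B|\le a_l$, so (F2) gives
$$\mathrm{KL}(\rho\|\Pi_{k,N})\le\log(A(A+1))+\sum_l\Big[d_l\log\Big(1+\frac{2a_l}{d_l}\Big)+a_l\log\Big(1+\frac{d_l}{a_l}\Big)\Big].$$
Put $x=d_l/m$. If $x\le1$, the bracket is at most $mx\{\log(1+2x^{-5/2})+1\}$. If $x>1$, it is at most $mx^{-1/2}\{2+\log(1+x^{3/2})\}$. Both are at most $Cm\min(x,1/x)^{1/4}$. Since $x$ runs through a geometric sequence, the sum is at most $Cm$.

Finally, put $\omega=\sum_B\lambda_l|\vartheta_B|1_B$. Then
$$\operatorname{Var}_\rho\langle p,u\rangle\le\sum_Bp(B)^2\lambda_l|\vartheta_B|\le\langle p,\omega\rangle,$$
$$\frac Nk\sum_i\omega(i)\le16A^2N\sum_l\frac1{a_ld_l}\le\frac{CA^2N}{m^2}=Cm.\qquad\square$$

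### B.2 Proofs of Lemmas

**Proof of Lemma 4.1.** We first check that every bet satisfies
$$\ell_t\le2\qquad\text{and}\qquad\sum_ip_w(i)\,e^{\ell_t(\beta;p,w,i)}\le1\quad\text{for all }p,w.$$
For a variance bet, $\ell_t\le\eta R^2\le2$. The quantity $D$ does not depend on $i$. Under $i\sim p_w$, the variable $R$ has mean zero and a range of length at most $2/\pi_w$. Hoeffding's lemma gives $Ee^{2\eta DR}\le e^{2\eta^2D^2/\pi_w^2}\le e^{\eta D^2}$, as required. For an active mass bet, put $x=p_w(i')$. The sum then equals $e^{x/2}(1-(1-e^{-1})x)\le1$.

Therefore $0\le G_t\le e^2$ and $\sum_ip_w(i)G_t(p,w,i)\le1$. Applying (F1) to each arm gives, for all $w$ and $i$,
$$\frac1T\sum_rG_t(p_t^r,w,i)\le1+\frac{\log k+7}{\sqrt T}\le1+\frac1n .$$
By convexity of the exponential,
$$\int e^{\Lambda_t}d\Pi\le\frac1T\sum_rG_t(p_t^r,W_t,I_t)\int e^{\Lambda_{t-1}}d\Pi\le\Big(1+\frac1n\Big)\int e^{\Lambda_{t-1}}d\Pi .$$
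Iterating proves the claim. $\square$

**Lemma B.2 (Balance and positivity).** *For a suitable $b_0$, the following hold.*

*(a) On $\mathcal G_s$, we have $E\big[\sum_{t\in\mathcal T_s}p_{t,w}(i)\mid\mathcal A_s\big]\le CN_s/k_s$ for all $w,i$.*

*(b) With probability at least $1-Cn^{-3}$, the event $\mathcal G_S$ holds and all weights in (2) are nonnegative.*

*Proof.* Take $b_0\ge12/\min_w\pi_w$. The constants $C,c$ in this proof do not depend on $b_0$.

(a) There are at most $Kn$ mass bets. By Lemma 4.1, each has $\Lambda_t\le1+\log(2Kn)$. Their payoffs are affine in $p$, so
$$\sum_{t\in\mathcal T_s}1\{W_t=w\}p_{t,w}(i)\le2\,\#\{t\in\mathcal T_s:W_t=w,I_t=i\}+C\log n.\tag{3}$$
Given $\mathcal A_s$ and on $\mathcal G_s$, the count is binomial with mean at most $4N_s/k_s\le8b$. Take conditional expectations in (3), and use $\Pr(W_t=w\mid\mathcal H_t)=\pi_w$ and $\log n\le b\le N_s/k_s$.

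(b) By the Chernoff bound, a given arm causes an abort at a given stage with probability at most $e^{-cb}$. Otherwise it has $r\ge\pi_wN_{s-1}/2$ units in stage $s-1$. Then $r/k\ge\pi_wb/6\ge2$, and each group has at least $\pi_wb/12$ members.

By (F3), the probability of a bin is a sum of at most $\lceil r/k\rceil+1$ consecutive spacings of $r$ uniform points. It exceeds $4/k$ with probability at most
$$\Pr\big(\mathrm{Bin}(r,4/k)\le2r/k\big)\le e^{-r/(2k)}\le e^{-cb}.$$
Hence $\Pr(\mathcal G_S^c)\le Cne^{-cb}$.

Now fix $s,w,i$, and write $x_t=p_{t,w}(i)$ and $B_t=1\{W_t=w\}$. Multiplied by $n$, the weight of a member of group $i$ in stage $s-1$ is at least
$$1-\frac{H}{\text{group size}},\qquad H=\sum_{t\in\mathcal T_s}\Big(\frac{B_t}{\pi_w}-1\Big)x_t .$$
It can be negative only if $H>\pi_wb/12$. Units in the last stage have positive weights.

On $\mathcal G_s$, (3) and the Chernoff bound give $\sum_tB_tx_t^2\le Cb$, except with conditional probability at most $e^{-cb}$. Since $e^{z-z^2/2}\le1+z$ for $z\ge0$, every $\lambda>0$ satisfies
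$$E\Big[\exp\Big\{\lambda\Big(\frac{B_t}{\pi_w}-1\Big)x_t-\frac{\lambda^2B_tx_t^2}{2\pi_w^2}\Big\}\Bigm|\mathcal H_t\Big]\le e^{-\lambda x_t}(1+\lambda x_t)\le1 .$$
Apply Markov's inequality to the product over $t$, with a small constant $\lambda$. This gives
$$\Pr\Big(\mathcal G_s,\ H>\pi_wb/12,\ \sum_tB_tx_t^2\le Cb\Big)\le e^{-cb}.$$
A union bound gives total failure probability at most $Cn^{1-cb_0}$. Take $b_0\ge4/c$. $\square$

Let $\epsilon_0$ be the sum of $\int f_w\,d(\widehat F_w^0-F_w)$ over the arms that are nonempty in stage 0. Writing $\theta=\theta(f)$, define
$$M(f)=\frac1n\Big[n_0\epsilon_0+\sum_{s=1}^S1_{\mathcal G_s}\sum_{t\in\mathcal T_s}(\varphi_t-\theta)\Big].$$
This is linear in $f$. On the event in Lemma B.2(b), $\widehat\theta(f)-\theta(f)=M(f)$ for all $f$.

**Lemma B.3 (Orthogonality).** *Let $\|f\|^2=\sum_w\int f_w^2\,dF_w<\infty$. Then $EM(f)=0$, $E\epsilon_0^2\le C\|f\|^2/n_0$, and*
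$$n^2EM(f)^2=n_0^2E\epsilon_0^2+\sum_s\sum_{t\in\mathcal T_s}E\,1_{\mathcal G_s}(\varphi_t-\theta)^2\le Cn\|f\|^2.\tag{4}$$

*Proof.* Conditioning on the assignments in stage 0 gives $E\epsilon_0=0$ and the bound on $E\epsilon_0^2$.

Put $g_{s,w}(i)=\int f_w\,dQ_{s,w,i}$, so that $\int f_w\,d\Gamma_{t,w}=\langle p_{t,w},g_{s,w}\rangle$. Jensen's inequality, Lemma B.2(a) and the lower bound on group sizes give
$$E\,1_{\mathcal G_s}\sum_{t\in\mathcal T_s}\langle p_{t,w},g_{s,w}\rangle^2\le Cb\,E\,1_{\mathcal G_s}\sum_ig_{s,w}(i)^2\le CE\sum_{t\in\mathcal T_{s-1}}f_{W_t}(Y_t)^2\le CN_s\|f\|^2 .$$
This proves square integrability and the inequality in (4).

Let $\bar m(x)=\sum_wE[f_w(Y(w))\mid X=x]$. Then $E[\varphi_t\mid\mathcal H_t]=\bar m(X_t)$, and so $E[\varphi_t\mid\mathcal A_s]=\theta$. Hence $M(f)$ is centered, and terms from different stages are orthogonal. For $t<t'$ in the same stage, condition first on $\mathcal H_{t'}$ and then on $\mathcal H_t$ to get
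$$E[(\varphi_t-\theta)(\varphi_{t'}-\theta)\mid\mathcal A_s]=E[(\bar m(X_t)-\theta)(\bar m(X_{t'})-\theta)]=0.\qquad\square$$

### B.3 Proof of Theorem 4.2

Fix $f\in\mathcal F_A$ and a learner $j$. We will prove
$$\sum_s\sum_{t\in\mathcal T_s}E\,1_{\mathcal G_s}(\varphi_t-\theta)^2\le(n-n_0)V_j(f)+Cn\,r_n(A,J).\tag{5}$$
By (4) and $n_0\le2n^{1/3}$, this gives
$$nEM(f)^2\le V_j(f)+Cr_n(A,J).\tag{6}$$
Both $M(f)$ and $\widehat\theta(f)-\theta$ are bounded by $C$, and they differ with probability at most $Cn^{-3}$. The theorem therefore follows from (6) and $EM(f)=0$.

**Step 1. (Discretization.)** Work on $\mathcal G_s$ and omit the index $s$. Let $g_w(i)=\int f_w\,dQ_{w,i}$. It is an average of values of $f_w$ on bin $i$, and the bins are ordered. Hence $|g_w|\le1$ and $\mathrm{TV}(g_w)\le A$. The oscillations of $f_w$ over the bins sum to at most $A$, so
$$\sum_{t\in\mathcal T_s}E\big[\,|f_{W_t}(Y_t)-g_{W_t}(I_t)|\bigm|\mathcal A_s\big]\le4AN/k\le8Ab.\tag{7}$$

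For the learner's kernel $\gamma=\gamma_{j,s}$, put
$$g'_w(i)=f_w\big(\bar\gamma^{-1}((i-\tfrac12)/k)\big)+c_w,\qquad h'_{t,w}=\langle q_{t,j,w},g'_w\rangle,$$
where $c_w$ is the centering constant in $h_w^\gamma$. Then $|g'_w|\le3$ and $\mathrm{TV}(g'_w)\le A$.

If $t$ is drawn uniformly from $\mathcal T_s$, then $\tilde Y\sim\bar\gamma$. By (F3), $\tilde U$ is uniform and $\tilde Y=\bar\gamma^{-1}(\tilde U)$. The function $f_w\circ\bar\gamma^{-1}$ has variation at most $A$. It follows that
$$\sum_{t\in\mathcal T_s}q_{t,j,w}(i)=\frac Nk,\qquad\sum_{t\in\mathcal T_s}|h'_{t,w}-h_w^\gamma(X_t)|\le\frac{AN}k\le2Ab.\tag{8}$$

**Step 2. (A random bet representing $f$.)** Define a law $\rho$ on variance bets with learner $j$. For each arm and each stage on which $\mathcal G_s$ holds, draw independently:

- $E_w=\{i:g_w(i)>\zeta\}$, with $\zeta$ uniform on $[-1,1]$;
- $u_w$ from the law that Lemma B.1 assigns to $g_w$, with associated vector $\omega_w$;
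- $v_w$ from the law that it assigns to $g'_w$, with associated vector $\omega'_w$.

For the other stages, draw from the prior. The vector $\omega_w$ is $\mathcal A_s$-measurable.

We have $\Pr_\rho(i\in E_w)=(1+g_w(i))/2$. The indicator of $E_w$ changes value $\mathrm{TV}(g_w)/2$ times on average. By (F2), this set contributes at most $\log(2k)+(A/2)\log k$ to the divergence. Since $S\le\log n$ and $\sum_sN_s^{1/3}\le Cn^{1/3}$,
$$\mathrm{KL}(\rho\|\Pi)\le\log(2J)+C\sum_s\big(A\log n+(A^2N_s)^{1/3}\big)\le Cn\,r_n(A,J).\tag{9}$$

**Step 3. (Its payoff.)** For a forecast $p$, put $h(p)_w=\langle p_w,g_w\rangle$ and
$$R_t(p)=\frac{g_{W_t}(I_t)-h(p)_{W_t}}{\pi_{W_t}},\qquad D_t(p)=\varphi(Z_t;h(p))-\varphi(Z_t;h'_t).$$
Under $\rho$, the quantities $R$ and $D$ in the payoff are independent, with means $R_t(p)$ and $D_t(p)$. Lemma B.1 bounds the variance of $D$. Hence
$$\frac1\eta\int\ell_t(\beta;p,W_t,I_t)\,d\rho\ge2R_t(p)D_t(p)-D_t(p)^2-C\sum_w\big(\langle p_w,\omega_w\rangle+\langle q_{t,j,w},\omega'_w\rangle\big).$$

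Average this over $p=p_t^1,\dots,p_t^T$ and sum over $t\in\mathcal T_s$. By Lemma B.2(a), (8) and Lemma B.1, the sum of the last terms has conditional expectation at most $C(A^2N_s)^{1/3}$ given $\mathcal A_s$.

Apply (F2) and Lemma 4.1 at the end of the last stage on which $\mathcal G_s$ holds. Both statements hold for every data sequence, so $\rho$ and this stage may depend on the data. Using (9) and taking expectations, we obtain
$$\sum_s\sum_{t\in\mathcal T_s}E\,1_{\mathcal G_s}\frac1T\sum_r\big[2R_t(p_t^r)D_t(p_t^r)-D_t(p_t^r)^2\big]\le Cn\,r_n(A,J).\tag{10}$$

**Step 4. (From payoff to variance.)** For $p=p_t^r$, expanding the squares gives
$$\begin{aligned}\big(\varphi(Z_t;h(p))-\theta\big)^2-\big(\varphi(Z_t;h'_t)-\theta\big)^2={}&2R_t(p)D_t(p)-D_t(p)^2\\&+2D_t(p)\,\frac{f_{W_t}(Y_t)-g_{W_t}(I_t)}{\pi_{W_t}}\\&+2D_t(p)\Big(\sum_wh(p)_w-\theta\Big).\end{aligned}$$
The first line on the right is controlled by (10). Since $|D_t(p)|\le C$, (7) shows that the second line contributes at most $CAb$ per stage. For the third, $D_t(p)=d_{W_t}/\pi_{W_t}-\sum_wd_w$, where $d=h_t'-h(p)$ is $\mathcal H_t$-measurable. That line therefore has conditional mean zero given $\mathcal H_t$.

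By (8), replacing $h'_t$ with $h^{\gamma_{j,s}}(X_t)$ costs at most another $CAb$ per stage. After this replacement, the subtracted square has conditional mean $V(f,\gamma_{j,s})$ given $\mathcal A_s$.

Finally, $\varphi(Z_t;h(p))$ is affine in $p$, and $p_t$ is the average of the $p_t^r$. Therefore
$$(\varphi_t-\theta)^2\le\frac1T\sum_r\big(\varphi(Z_t;h(p_t^r))-\theta\big)^2 .$$
Summing these bounds and using $SAb\le CA\log^2n$ proves (5). $\square$

### B.4 Proofs of Proposition 4.3 and Corollary 4.4

**Proof of Proposition 4.3.** Change the prior on variance bets as follows. Let $E_{s,w}$ be uniform over the prefixes $[i]$ and their complements. Let $u_{s,w}$ and $v_{s,w}$ have the form $\sum_Bz_B1_B$, summed over the blocks of Lemma B.1, with independent Laplace coefficients of scale $N_s^{-1/3}$. Lemmas 4.1, B.2 and B.3 are unaffected.

*Risk.* Since $f/A\in\mathcal F_1$ whenever $f\in\mathcal F_A$, it suffices to treat $A=1$. In Step 2, write $g_w=g_w(k)+\sum_{i<k}\nu_i1_{[i]}$ with $\sum_i|\nu_i|\le1$. Take $E_w=[i]$ with probability $\nu_i^+/2$, its complement with probability $\nu_i^-/2$, and $[k]$ otherwise. Then $R$ again has mean $R_t(p)$, at a divergence cost of at most $\log(2k)$.

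For $u_w$ and $v_w$, shift the Laplace coefficients by the coefficients $\vartheta_B$ of $g_w$ and $g'_w$, respectively. Each shift costs at most $N_s^{1/3}\sum_B|\vartheta_B|\le CN_s^{1/3}\log n$. For any probability vector $p$, the variance of $\langle p,u_w\rangle$ or $\langle p,v_w\rangle$ is
$$2N_s^{-2/3}\sum_Bp(B)^2\le CN_s^{-2/3}\log n .$$
Steps 3 and 4 now give (5) with remainder $C(n^{1/3}\log n+\log J)$.

*Running time.* In the numerator and denominator of $G_t$, the mass bets contribute explicit sums. The variance bets contribute a sum over $j$ of products over stages. Each factor averages $(2k_s)^K$ integrals of the form $\int e^{\Psi(z)}dz$ in dimension at most $4Kk_s$, up to a known normalizing constant.

Here $\Psi$ is a concave quadratic minus $N_s^{1/3}\|z\|_1$. The quadratic has polynomially bounded coefficients, vanishes at the origin and is at most $2n$. Thus all but an exponentially small fraction of the integral lies in a cube of polynomial side. On that cube, $\Psi$ is concave with a polynomial Lipschitz constant. Such an integral can be computed to relative error $\epsilon$, with failure probability $\alpha$, in time polynomial in the dimension, the side, the Lipschitz constant, $1/\epsilon$ and $\log(1/\alpha)$ (Applegate and Kannan, 1991; Lovász and Vempala, 2006).

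We can therefore compute, in polynomial time, approximations in $[0,e^2]$ to all required values of $G_t$ that are all within $1/n$ with probability at least $1-n^{-3}$. For the analysis, condition on the random seeds and replace any inaccurate value by the exact one. This changes the output with probability at most $n^{-3}$. The proof of Lemma 4.1 then holds with $1+3/n$ in place of $1+1/n$, which changes only constants. $\square$

**Proof of Corollary 4.4.** Let $\Gamma^x_{t,w}$ be the forecast obtained by rerunning the algorithm with $X_t$ replaced by $x$. Use $\delta_0$ if that run aborts before unit $t$. Define
$$\widehat\gamma_w(\cdot|x)=\frac1{n-n_0}\sum_{t>n_0}\Gamma^x_{t,w}.$$
The function $x\mapsto\Gamma^x_t$ does not involve unit $t$. For an independent unit $Z$, the pair $(\Gamma_t^X,Z)$ therefore has the law of $(\Gamma_t,Z_t)$.

For any kernel, $E[\varphi(Z;h^\gamma(X))\mid W]=\theta$. Removing the centering constants $c_w$ adds a mean-zero function of $W$ to the score, so it cannot reduce the variance. Jensen's inequality then gives
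$$EV(f,\widehat\gamma)\le\frac1{n-n_0}\sum_{t>n_0}E(\varphi_t-\theta)^2 .$$
Now use (5), $|\varphi_t|\le C$ and $\Pr(\mathcal G_S^c)\le Cn^{-3}$. $\square$

## C. Proofs for Section 5

### C.1 A Family of Experiments

Notation in Sections C.1 and C.2 is local. Write $\pi=\pi_1$ and $\sigma^2(m)=m(1-m)$. Let $k$ be an integer with $k_0\le k\le c_0n$, where $k_0$ is a large constant and $c_0$ a small one. Put
$$\delta=\sqrt{k/n},\qquad\zeta=k^{-1/4},\qquad\kappa=\zeta^2+\delta^2 .$$
The choice of $k_0$ and $c_0$ makes $\kappa$ as small as we need. In particular, $\delta,\zeta\le1/8$.

Draw three parameters independently:

- $\mu$ from the Dirichlet$(1,\dots,1)$ law on probability vectors over $[k]$;
- $u$ uniformly from $\{-\delta,\delta\}^k$;
- $a$ from the density $\lambda(a)\propto(\zeta^2-(a-\frac12)^2)^2$ on $|a-\frac12|\le\zeta$.

Given these, let $X\sim\mu$ and $B\mid X\sim\text{Bernoulli}(m_X)$, where $m_x=a+u_x$. Set $Y(1)=kB+X$ and $Y(w)=0$ for $w\ne1$. Expectations below include the parameters.

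Let $N_x$ count the units with $X_t=x$, and let $N_{1x}$ count those among them in arm 1. Put $\widehat\mu_x=N_x/n$ and $\tilde\mu_x=(N_x+1)/(n+k)$. Given the data, $u$ and $a$, the vector $\mu$ is Dirichlet with mean $\tilde\mu$. The Dirichlet moment formulas give
$$nE\langle\mu-\tilde\mu,u\rangle^2=\frac n{n+k}E\operatorname{Var}_\mu(u_X)\ge E\operatorname{Var}_\mu(u_X)-\kappa\delta^2,\qquad E\|\widehat\mu\|_2^2\le\frac3k.\tag{11}$$
Define
$$H=\frac1{n\pi}\Big[\sum_{t:W_t=1}\frac{\sigma^2(a)}{\sigma^2(m_{X_t})}(B_t-m_{X_t})+\frac{(\sigma^2\lambda)'(a)}{\lambda(a)}\Big].$$

Part (a) of the next lemma says that the error of any nearly efficient estimator of $a$ is close to $H$. Part (b) says that the corresponding estimator of $a+\langle\mu,u\rangle$ cannot be formed without knowing $u$.

**Lemma C.1.** *(a) If $e=T'-a$, where $T'$ is any function of the data and $u$, then*
$$nE(e-H)^2\le nEe^2-E\sigma^2(m_X)/\pi+C\kappa\delta^2 .$$
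*(b) There is $c_1>0$, depending only on $\pi$, such that for small enough $\kappa$, every function $T$ of the data satisfies*
$$nE\big(T-\langle\tilde\mu,u\rangle-a-H\big)^2\ge c_1\delta^2 .$$

*Proof.* (a) Let $L$ be the likelihood of the data, which take finitely many values. Then $n\pi H=\partial_a(\sigma^2\lambda L)/(\lambda L)$. Since $\lambda$ vanishes at both endpoints, integration by parts in $a$ gives $nE[eH]=E\sigma^2(a)/\pi$.

The sum in $H$ has mean zero given the parameters. Also $E\{(\sigma^2\lambda)'/\lambda\}^2\le C/\zeta^2$, and $1/(n\zeta^2)=\zeta^2\delta^2$. Therefore
$$nEH^2\le\frac1\pi E\frac{\sigma^4(a)}{\sigma^2(m_X)}+C\kappa\delta^2 .$$
Expand $E(e-H)^2$ and use the identity
$$\frac{\sigma^4(a)}{\sigma^2(m)}-2\sigma^2(a)=-\sigma^2(m)+\frac{(\sigma^2(m)-\sigma^2(a))^2}{\sigma^2(m)} .$$
The claim follows because $\sigma^2(m_x)\ge3/16$ and $|\sigma^2(m_x)-\sigma^2(a)|\le2\zeta\delta+\delta^2$.

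(b) Let $H_0=(n\pi)^{-1}\sum_{t:W_t=1}(B_t-m_{X_t})$. The same estimates give $nE(H-H_0)^2\le C\kappa\delta^2$. Next, $\tilde\mu_x-\widehat\mu_x=\frac k{n+k}(\frac1k-\widehat\mu_x)$, and $u$ is independent of the covariates. By (11),
$$nE\langle\tilde\mu-\widehat\mu,u\rangle^2\le n\delta^2(k/n)^2(3/k)\le3\kappa\delta^2 .$$
By the triangle inequality, it suffices to prove the bound with $(\widehat\mu,H_0)$ in place of $(\tilde\mu,H)$.

We have
$$\langle\widehat\mu,u\rangle+a+H_0=\big(\text{a function of the data and }a\big)+\frac1n\sum_xu_x\Big(N_x-\frac{N_{1x}}\pi\Big).$$
Given the data and $a$, the coordinates $u_x$ are independent. Hence
$$nE\big(T-\langle\widehat\mu,u\rangle-a-H_0\big)^2\ge\frac1n\sum_xE\Big[\Big(N_x-\frac{N_{1x}}\pi\Big)^2\operatorname{Var}(u_x\mid\text{data},a)\Big].\tag{12}$$

Condition on $a$ and on all covariates and assignments. Let $P_\pm$ be the mass functions of the $N_{1x}$ observed bits in cell $x$ when $u_x=\pm\delta$. By the Cauchy–Schwarz inequality, the mean posterior variance of $u_x$ is
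$$\delta^2\sum\frac{2P_+P_-}{P_++P_-}\ge\delta^2\Big(\sum\sqrt{P_+P_-}\Big)^2\ge\delta^2e^{-12\delta^2N_x}.$$
The last step holds because the affinity for one bit is
$$\sqrt{a^2-\delta^2}+\sqrt{(1-a)^2-\delta^2}\ge1-5\delta^2\ge e^{-6\delta^2}.$$

Given the covariates, $(N_x-N_{1x}/\pi)^2$ has mean $N_x(1-\pi)/\pi$. By Jensen's inequality and (11), the right side of (12) is at least
$$\frac{1-\pi}\pi\delta^2\,E\sum_x\widehat\mu_xe^{-12k\widehat\mu_x}\ge\frac{1-\pi}\pi\delta^2e^{-12kE\|\widehat\mu\|_2^2}\ge\frac{1-\pi}\pi e^{-36}\delta^2.\qquad\square$$

### C.2 Proof of Theorem 5.1

All functions below are zero outside arm 1. Let $f^0(y)=1\{y>k\}$. Let $f^u$ equal $u_x$ at $y=x$ and at $y=k+x$, extended to $\mathbb R$ as a step function with variation at most $4k\delta$. Then
$$\theta(f^u)=\langle\mu,u\rangle,\qquad\theta(f^0)=a+\langle\mu,u\rangle .$$
In each step we specify a library, pad it with copies to size $J$, and suppose that a coherent estimator has worst-case excess at most $\varepsilon\in[0,\infty)$. Averaging the estimates over any auxiliary randomness preserves linearity in $f$ and does not increase risk. We may thus treat them as functions of the data. Put $T=\widehat\theta(f^0)$.

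**Step 1. (The term $(A/n)^{2/3}$.)** Take $k=\lfloor c_0(A^2n)^{1/3}\rfloor$. For $n\ge n_*$ we have $k_0\le k\le c_0n$ and $4k\delta\le4c_0^{3/2}A\le A$. Hence $f^u$ and $(f^0-f^u)/2$ belong to $\mathcal F_A$.

The library contains the unadjusted learner and the kernel $\gamma$ that puts all its mass at $y=x$. Given the parameters,
$$V_1(f^0-f^u)=\frac1\pi\sum_x\mu_x\sigma^2(m_x),\qquad V(f^u,\gamma)=\operatorname{Var}_\mu(u_X).$$

Let $e=\widehat\theta(f^0-f^u)-a$. Averaging the excess bound over the parameters gives $nEe^2\le E\sigma^2(m_X)/\pi+4\varepsilon$. By Lemma C.1(a),
$$nE(e-H)^2\le4\varepsilon+C\kappa\delta^2 .$$

Let $e'=\widehat\theta(f^u)-\langle\tilde\mu,u\rangle$. It is a function of the data and $u$, so it is orthogonal to $\langle\mu-\tilde\mu,u\rangle$. The excess bound for $f^u$ and (11) give $nEe'^2\le\varepsilon+\kappa\delta^2$.

By coherence, $T-\langle\tilde\mu,u\rangle-a-H=(e-H)+e'$. Lemma C.1(b) now yields
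$$c_1\delta^2\le10\varepsilon+C\kappa\delta^2 .$$
Here $c_1$ and $C$ do not depend on $k_0$ or $c_0$. For small enough $\kappa$, we conclude that $\varepsilon\ge c_1\delta^2/20\ge c(A/n)^{2/3}$.

**Step 2. (The term $(\log J)/n$.)** Take $k=\lfloor c_0\log J\rfloor\le c_0n$. If $k<k_0$, then $(\log J)/n\le C/n$ and Step 1 suffices. Otherwise $2^k+1\le J$.

For each $u\in\{-\delta,\delta\}^k$, include the kernel $\gamma^u$ with mass $\frac12+u_x$ at $k+x$ and mass $\frac12-u_x$ at $x$. For the true $u$, its centered prediction of $f^0$ is $m_x$. Hence
$$V(f^0,\gamma^u)=\frac1\pi\sum_x\mu_x\sigma^2(m_x)+\operatorname{Var}_\mu(u_X).$$
Let $e=T-\langle\tilde\mu,u\rangle-a$, which is orthogonal to $\langle\mu-\tilde\mu,u\rangle$. The excess bound for $f^0$ and (11) give
$$nEe^2\le E\sigma^2(m_X)/\pi+\varepsilon+\kappa\delta^2 .$$
The two parts of Lemma C.1 give $c_1\delta^2\le\varepsilon+C\kappa\delta^2$, so $\varepsilon\ge c(\log J)/n$.

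The larger of the two bounds is at least half their sum. The matching upper bound is Theorem 4.2. $\square$

### C.3 Proof of Proposition 5.2

Use as experts the predictors $h_w(x)=\int f_w\,d\gamma_{j,w}(\cdot|x)+c_w$, where $j\le J$ and $(c_w)$ ranges over a grid of mesh $1/n$ in $[-2,2]^K$. On $[-3,3]^K$, the loss $h\mapsto\varphi(Z_t;h)^2$ is the square of a bounded affine function. It is therefore exp-concave with a constant parameter.

For such a loss, the exponentially weighted average $h_t$ has regret at most $C$ times the logarithm of the number of experts (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Here that is at most $C\log(nJ)$.

The variables $\varphi(Z_t;h_t)-\theta$ are martingale differences. Hence $n^{-1}\sum_t\varphi(Z_t;h_t)$ is unbiased, and $n$ times its variance is $n^{-1}\sum_tE\varphi(Z_t;h_t)^2-\theta^2$. Comparing with the expert nearest to $h^{\gamma_j}$, at a further cost of $C/n$, gives the claim. $\square$

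## D. Proof of Theorem 6.1

Take $\xi_n=\sqrt nM(f)$, which has mean zero by Lemma B.3.

**Step 1. (Linear parameters.)** By Lemma B.2(b), $\sqrt n(\widehat\theta(f)-\theta(f))=\xi_n$ with probability tending to one.

Suppose first that each $f_w$ is a finite linear combination of constants and indicators $1\{\cdot\le y\}$. Convergence of the learner gives $V_j(f)\to V(f,\gamma)$. After rescaling $f$, (6) gives $\limsup nEM(f)^2\le V(f,\gamma)$.

These step functions are dense in $L^2(F_w+E\gamma_w(\cdot|X))$. The maps $f\mapsto V(f,\gamma)^{1/2}$ and $f\mapsto(nEM(f)^2)^{1/2}$ are seminorms bounded by a constant times the norm of these spaces. For the second map, the constant is uniform in $n$ by (4). The inequality therefore extends to every $f$ in (a).

**Step 2. (Quantiles.)** Fix $x\in\mathbb R$ and put $z_n=y_w+x/\sqrt n$. The interval between $y_w$ and $z_n$ has $F_w$-probability tending to zero. Applying (4) to its indicator gives
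$$\sqrt n(\widehat F_w-F_w)(z_n)=\sqrt n(\widehat F_w-F_w)(y_w)+o_p(1).$$
Also $\sqrt n(F_w(z_n)-\tau)\to xF_w'(y_w)$.

Let $L_n=-\sqrt n(\widehat F_w-F_w)(y_w)/F_w'(y_w)$, which is bounded in probability. Since $\widehat F_w$ is a distribution function,
$$\big\{\sqrt n(\widehat F_w^{-1}(\tau)-y_w)\le x\big\}=\{\widehat F_w(z_n)\ge\tau\}=\{L_n\le x+o_p(1)\}.$$
Applying this on a fine finite grid of values $x$, as in Ghosh (1971), gives $\sqrt n(\widehat F_w^{-1}(\tau)-y_w)=L_n+o_p(1)$. Subtracting the same expansion for $w'$ reduces (b) to (a).

**Step 3. (Normality.)** Suppose $\gamma$ is the true conditional distribution, and let $\varphi_t^*=\varphi(Z_t;h^\gamma(X_t))$. The difference $\varphi_t-\varphi_t^*$ has the form $d_{W_t}/\pi_{W_t}-\sum_wd_w$ with $\mathcal H_t$-measurable $d$. The variables $1_{\mathcal G_s}(\varphi_t-\varphi^*_t)$ are therefore martingale differences.

Each of them is orthogonal to $\varphi_t^*-\theta$, because $E[\varphi_t^*\mid\mathcal H_t,W_t]=\bar m(X_t)$ does not depend on $W_t$. Together with (4), this gives
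$$E\Big(n^{-1/2}\sum_s1_{\mathcal G_s}\sum_{t\in\mathcal T_s}(\varphi_t-\varphi_t^*)\Big)^2\le nEM(f)^2-\frac{n-n_0}n\Pr(\mathcal G_S)\,V(f,\gamma).$$
By Step 1, the right side has upper limit at most zero. Stage 0 contributes $o_p(1)$ since $n_0/n\to0$. Thus
$$\xi_n=n^{-1/2}\sum_{t=1}^n(\varphi_t^*-\theta)+o_p(1),$$
and the central limit theorem completes the proof. $\square$
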